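\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\quad}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{{\mathbb S^2}}
\newcommand{\Y}{\mathbb Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\ff}{\mathbf f}
\newcommand{\eps}{\varepsilon}
\newcommand{\iO}{\int_\Omega}
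\newcommand{\iG}{\int_\Gamma}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_\nu}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Chaos and approximate realization of arbitrary flows\\
for the Cahn--Hilliard system with steady convection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study the nonviscous Cahn--Hilliard system in a three-dimensional container, with dynamic or Neumann boundary conditions and a time-independent incompressible velocity. For decaying velocities, $\omega$-limits are known to consist of stationary states. We show that steady velocities can reproduce any smooth flow on a closed manifold, to any given accuracy and up to a constant rescaling of time, on an invariant manifold near a homogeneous state. This holds for the quartic and the logarithmic potential, taken equal in the bulk and on the wall. Our first theorem applies to every mean value in the spinodal interval and every container that includes a sufficiently large ball, and it yields a locally attracting manifold. Our second theorem applies to sufficiently large balls and suitably chosen mean values. It gives no attraction, but the velocity can be arbitrarily small in $C^\infty$. In both cases the required size depends on the flow and on the accuracy. In particular, steady stirring can create chaotic attractors, and arbitrarily weak steady stirring can create chaos.
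\end{abstract}

\section{Introduction}

Gilardi and Sprekels \cite{GS} investigated the longtime behavior and the velocity control of the nonviscous convective Cahn--Hilliard system
\begin{equation}\label{sys}
\dt\rho+u\cdot\nabla\rho-\Delta\mu=0\quad\text{and}\quad
\mu=-\Delta\rho+f'(\rho)\quad\text{in }\Omega\times(0,+\infty).
\end{equation}
It describes a binary mixture with order parameter $\rho$ and chemical potential $\mu$, carried through a container $\Omega\subset\R^3$ by a prescribed divergence-free velocity $u$. The standard smooth choices of the potential $f$ are
\begin{align}
f_{reg}(r)&:=\tfrac14(r^2-1)^2, &&r\in\R,\label{reg}\\
f_{log}(r)&:=(1+r)\ln(1+r)+(1-r)\ln(1-r)-c_1r^2, &&r\in(-1,1),\label{log}
\end{align}
with $c_1>1$. On the wall $\Gamma:=\partial\Omega$, with outward normal $\nu$, the conditions of \cite{GS} are the dynamic ones that go back to \cite{GMS},
\begin{equation}\label{dyn}
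\dt\rho+\dn\mu-\Delta_\Gamma\mu=0\quad\text{and}\quad
\mu=\dn\rho-\Delta_\Gamma\rho+f_\Gamma'(\rho),
\end{equation}
where $f_\Gamma$ is a wall potential. We treat the classical conditions
\begin{equation}\label{neu}
\dn\mu=\dn\rho=0
\end{equation}
at the same time, and we put $\sigma=1$ for \eqref{dyn} and $\sigma=0$ for \eqref{neu}. If $u$ is tangent to the wall, then the mean value $m$ of $\rho$ with respect to $dx+\sigma\,d\Gamma$ is conserved, and
\begin{multline}\label{energy}
\frac d{dt}\Big(\iO\big(\tfrac12|\nabla\rho|^2+f(\rho)\big)
+\sigma\iG\big(\tfrac12|\nabla_\Gamma\rho|^2+f_\Gamma(\rho)\big)\Big)\\
+\iO|\nabla\mu|^2+\sigma\iG|\nabla_\Gamma\mu|^2=\iO\rho\,u\cdot\nabla\mu .
\end{multline}

Well-posedness of \eqref{sys}, \eqref{dyn} was proved in \cite{CGS1}. According to \cite{GS}, if $u\in H^1(0,+\infty;L^3(\Omega)^3)$ and the initial datum is regular enough, then the $\omega$-limit of the trajectory consists of stationary solutions. The viscous case is in \cite{CGS3}. Convergence to a single equilibrium, under a further decay condition on the velocity, was recently obtained in \cite{KPSY}. These results rest on \eqref{energy} and on the fact that the stirring dies out. On the other hand, \cite{CGS2,GS} use $u$ as a control on a finite time interval. The two points of view suggest a common question: which longtime behavior can be produced by a velocity that is switched on once and never changed?

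We prove that, in large containers, every finite-dimensional behavior that is stable under perturbation can be produced. Let a smooth vector field on a closed manifold and an accuracy be given, let $f=f_\Gamma$ be \eqref{reg} or \eqref{log}, and let $f''(m)<0$. If $\Omega$ contains a large enough ball, then there is a smooth steady velocity, vanishing near the wall, for which the system has a locally attracting invariant manifold that carries the given flow, within the given accuracy and on a slow time scale (Theorem~\ref{A}). If $\Omega$ is a large ball and $m$ may be chosen, then invariant manifolds of this kind, not claimed to be attracting, occur for velocities that are arbitrarily small in $C^\infty$ (Theorem~\ref{B}). Thus the decay of $u$ cannot be replaced by any smallness condition in the results quoted above.

As regards earlier work on \eqref{sys}, convergence to equilibrium for $u=0$ was shown in \cite{RH,AW}. For persistent stirring, the rigorous literature mainly concerns homogenization of the mixture by strong mixing or shear flows, see \cite{FFIT,FFHMQ}; simulations can be found in \cite{OT}. We know of no earlier proof that a prescribed steady velocity makes \eqref{sys} chaotic.

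The realization of vector fields on center manifolds of parabolic equations is due to Pol\'a\v cik \cite{P1,P2}; see also \cite{DP,PR}. In those papers the nonlinearity is at one's disposal. Closest to ours are the works of Vakulenko \cite{V1,V2} on reaction--diffusion and Boussinesq systems. From them we take the idea that a fixed nonlinearity is enough if the linear part of the reduced system is free. Related results for the Euler equations on high-dimensional manifolds are in \cite{Tao,TdL}.

In \eqref{sys} the only free term is $u\cdot\nabla\rho$, which is linear and skew-symmetric, and three observations are needed to get around this. First, a rapidly oscillating steady velocity acts on the fourth-order operator as an arbitrary positive eddy diffusivity; for second-order equations, enhanced diffusion of this type is classical \cite{FP}. Second, such a diffusivity can balance the spinodal instability so that the \emph{leading} eigenspace consists of the spherical harmonics of any prescribed high degree. Third, on this space every small matrix can be produced as linear part, and the fixed nonlinearity is rich enough to generate all quadratic or all cubic maps on a subspace. Our treatment of the multiple eigenvalue by transversality and a fixed point argument follows Colin de Verdi\`ere \cite{CdV}.

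Section~\ref{STAT} contains the setting, the results, and the known tools that we use. In Section~\ref{RED} both theorems are reduced to a linear problem, and Section~\ref{VEL} provides the velocity fields. The proofs are completed in Sections~\ref{GEN} and~\ref{WEAK}.

\section{Statement of the problem and results}\label{STAT}

Let $\Omega\subset\R^3$ be open, bounded, connected and smooth, and let $\sigma\in\{0,1\}$. If $\sigma=0$, we put $f_\Gamma:=f$. We set
\[
\cH:=L^2(\overline\Omega,dx+\sigma\,d\Gamma),\qquad
\cV:=\{v\in H^1(\Omega):\ \sigma v_{|\Gamma}\in H^1(\Gamma)\},
\]
and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $\cH$. Let $A$ be the self-adjoint operator in $\cH$ associated with the form $\iO\nabla v\cdot\nabla z+\sigma\iG\nabla_\Gamma v\cdot\nabla_\Gamma z$ on $\cV$. Its domain $\cW$ consists of the $v\in H^2(\Omega)$ with $\dn v=0$ if $\sigma=0$, and with $v_{|\Gamma}\in H^2(\Gamma)$ if $\sigma=1$ (see \cite[Lem.~3.1]{CGS1}). We have $Av=-\Delta v$ in $\Omega$ and, if $\sigma=1$, $Av=\dn v-\Delta_\Gamma v$ on $\Gamma$.

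The subspaces of functions with zero mean are denoted by $\cH_0$ and $\cW_0$. We use the norm $\|Av\|$ on $\cW_0$ and the Hilbert triplet $(\cW_0,\cH_0,\cW_0^*)$. The phase space and the set of velocities are
\[
\cZ:=D(A^{7/8})\cap\cH_0,\qquad
\cU:=\{u\in C_c^\infty(\Omega)^3:\ \Div u=0\}.
\]
By interpolation, $\cZ\subset\cV\cap H^{7/4}(\Omega)\subset C^0(\overline\Omega)$. For the potentials and the mean value $m$ we assume that
\begin{align}
&f,f_\Gamma\text{ are }C^\infty\text{ near }m,\qquad f'(m)=f_\Gamma'(m),\qquad \kappa:=-f''(m)>0,\label{hp1}\\
&\text{either}\quad f'''(m)\ne0,\quad\text{or}\quad f'''(m)=f_\Gamma'''(m)=0\ne f^{(4)}(m).\label{hp2}
\end{align}
We put $d=2$ in the first case of \eqref{hp2} and $d=3$ in the second. If $f=f_\Gamma$ is \eqref{reg} or \eqref{log}, then both assumptions hold for every $m$ in the spinodal interval $\{f''<0\}$.

Let $\ff$ stand for $f$ in $\Omega$ and for $f_\Gamma$ on $\Gamma$. For $u\in\cU$, the system for $v:=\rho-m$ reads
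\begin{equation}\label{abs}
\dt v=L_uv+G(v)\quad\text{in }\cW_0^*,
\end{equation}
where
\begin{align*}
-\langle L_uv,z\rangle&=b_u(v,z):=(Av+\ff''(m)v,Az)+\iO(u\cdot\nabla v)\,z,\\
-\langle G(v),z\rangle&:=\big(\ff'(m+v)-\ff'(m)-\ff''(m)v,\,Az\big).
\end{align*}
The map $G$ is smooth from a neighborhood of $0$ in $C^0(\overline\Omega)$ into $\cW_0^*$. Its Taylor expansion begins with the term $G_d$ given by
\[
\langle G_d(v),z\rangle:=-\frac1{d!}\big(\ff^{(d+1)}(m)\,v^d,Az\big).
\]
The operator $A^2$ is sectorial in $\cW_0^*$, with domain $\cW_0$, and $\cZ$ is the domain of its power $15/16$. Since $L_u+A^2\in\cL(\cZ,\cW_0^*)$, equation \eqref{abs} generates a local semiflow near $0$ in $\cZ$ (see \cite[Ch.~3]{He}). By a solution we mean a trajectory of this semiflow.

For $t>0$ we have $\dt v\in\cZ$ by \cite[Thm.~3.5.2]{He}. Hence $\mu\in\cW$ and \eqref{energy} holds, which gives $\mu\in L^2(0,T;\cV)$ and $\dt\rho\in L^2(0,T;\cV^*)$. For $\sigma=1$ and the potentials admitted in \cite{CGS1,GS}, our solutions therefore coincide with the weak solutions of those papers, by the uniqueness of $\rho$ in \cite[Thm.~2.3]{CGS1}.

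From now on, we fix the following data:
\begin{equation}\label{data}
\begin{gathered}
\text{a compact smooth manifold $\sM$ without boundary,}\\
\text{a smooth vector field $X$ on $\sM$, an integer $k\ge1$, and a number $\eta>0$.}
\end{gathered}
\end{equation}
We also fix a $C^k$ norm for vector fields on $\sM$.

\begin{definition}
A velocity $u\in\cU$ \emph{realizes the data \eqref{data} at the mean value $m$} if there are a $C^{k+1}$ embedding $\iota:\sM\to\cZ$, a number $\theta>0$, and a vector field $\tilde X$ with $\|\tilde X-X\|_{C^k}<\eta$, such that
\[
v(t)=\iota(x(\theta t)),\qquad t\in\R,
\]
solves \eqref{abs} for every integral curve $x$ of $\tilde X$. The realization is \emph{attracting} if every solution that starts in a certain neighborhood of $\iota(\sM)$ in $\cZ$ is global and its distance in $\cZ$ from $\iota(\sM)$ decays exponentially.
\end{definition}

Our first result holds for containers of any shape.

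\begin{theorem}\label{A}
There is a constant $K$, depending only on the data \eqref{data}, with the following property. Assume \eqref{hp1}--\eqref{hp2}, and let $\Omega$ contain a ball of radius $r_0$ with $\kappa r_0^2>K$. Then some $u\in\cU$ realizes the data at $m$, and the realization is attracting.
\end{theorem}

In the second result, the container and the potential stay fixed while the velocity tends to zero.

\begin{theorem}\label{B}
There is a constant $K'$, depending only on the data \eqref{data}, with the following property. Let $f=f_\Gamma$ be \eqref{reg} or \eqref{log}, and let $\Omega$ be a ball of radius $r_0$ with $|f''(0)|\,r_0^2>K'$. Then there are $m_*\in(0,1)$, numbers $m_n\to m_*$, and velocities $u_n\in\cU$ with
\[
u_n\to0\quad\text{in }C^j(\overline\Omega)^3\text{ for every }j,
\]
such that $u_n$ realizes the data at $m_n$ for every $n$.
\end{theorem}

Take for $X$ the geodesic field on the unit tangent bundle of a closed hyperbolic surface, and let $k=1$. By Anosov's structural stability theorem, every field close to $X$ in $C^1$ generates a transitive Anosov flow (see \cite[Chs.~17--18]{KH}). This gives the following consequence.

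\begin{corollary}
There is an absolute constant $K_0$ such that, under the assumptions of either theorem with $K_0$ in place of $K$ or $K'$, the velocities can be chosen so that \eqref{abs} has an invariant three-dimensional manifold on which it is a transitive Anosov flow. This flow has positive topological entropy and no steady state, and the whole manifold is the $\omega$-limit of a solution. In the case of Theorem~\ref{A}, the manifold attracts an open subset of $\cZ$.
\end{corollary}

In the same way, Theorem~\ref{A} yields any finite number of stable periodic orbits, or attracting invariant tori of any dimension. Flows on a closed Euclidean ball are included, since their vector fields extend to a sphere.

\begin{remark}
Some condition on the size of $\Omega$ is necessary. For $f=f_\Gamma=f_{reg}$, testing \eqref{abs} by $v$ gives $\frac12\frac d{dt}\|v\|^2\le-\|Av\|^2+(Av,v)$. If the first positive eigenvalue of $A$ exceeds $1$, then $v$ tends to zero for every velocity.
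\end{remark}

\begin{remark}
The manifolds that we construct are uniformly close to the constant $m$, and $\theta$ is small. We make no claim about fully separated states, or about exact realization of flows that are not structurally stable. The velocities of Theorem~\ref{A} are large and oscillate rapidly, and we have not tried to optimize $K$. Our proofs do not cover planar domains, viscous systems, or the double obstacle potential.
\end{remark}

We close this section with three known tools.

\step{Normally attracting manifolds}
Let $F$ be a $C^{k+1}$ vector field on an open subset of $\R^n$, with flow $\varphi_t$. Let $\sN$ be a compact invariant $C^{k+1}$ submanifold without boundary. It is \emph{normally attracting} if there are constants $C$, $\gamma_1\ge0$ and $\gamma_2>(k+1)\gamma_1$ such that, for all $y\in\sN$ and $t\ge0$,
\begin{itemize}
\item the restriction of $D\varphi_{-t}(y)$ to $T_y\sN$ has norm at most $Ce^{\gamma_1t}$;
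\item the map induced by $D\varphi_t(y)$ on $\R^n/T_y\sN$ has norm at most $Ce^{-\gamma_2t}$.
\end{itemize}
In this case there is $\gamma>0$ such that
\begin{equation}\label{attr}
\dist(\varphi_t(y),\sN)\le Ce^{-\gamma t}\dist(y,\sN)\quad\text{for $y$ near $\sN$ and $t\ge0$}.
\end{equation}
Moreover, every field that is close to $F$ in $C^{k+1}$ near $\sN$ has a normally attracting invariant manifold that is close to $\sN$ in $C^{k+1}$ (see \cite{Fe} and \cite[Thm.~4.1]{HPS}).

We say that $F$ \emph{carries} $X$ if there is a $C^{k+1}$ embedding $\jmath$ of $\sM$ onto a normally attracting invariant manifold of $F$ such that $\|\jmath^*F-X\|_{C^k}<\eta$. By the result just quoted, this property is open in $C^{k+1}_{loc}$.

\step{Center manifolds}
Suppose that $0$ is the only eigenvalue of $L=L_u$ on the imaginary axis, and let $P_c$ be its spectral projection. Let $N$ be a smooth map from a neighborhood of $(0,\bar p)$ in $\cZ\times\R^q$ into $\cW_0^*$, with $N(0,p)=0$ and $D_vN(0,\bar p)=0$. Then there is a $C^{k+1}$ map $\Psi$ from a neighborhood of $(0,\bar p)$ in $P_c\cZ\times\R^q$ into $\cZ$, with
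\[
P_c\Psi(\xi,p)=\xi,\qquad\Psi(0,p)=0,\qquad D_\xi\Psi(0,\bar p)\xi=\xi,
\]
that takes solutions of $\dot\xi=L\xi+P_cN(\Psi(\xi,p),p)$ to solutions of $\dt v=Lv+N(v,p)$. If $L$ has no eigenvalue with positive real part, then there are $C,\gamma>0$ such that
\begin{equation}\label{cmattr}
\|v(t)-\Psi(P_cv(t),p)\|_\cZ\le Ce^{-\gamma t}\|v(0)-\Psi(P_cv(0),p)\|_\cZ
\end{equation}
for $p$ near $\bar p$, as long as the solution $v$ stays in a fixed neighborhood of $0$. See \cite[Sects.~6.1--6.2]{He} and \cite{VI}.

\step{Groups of eigenvalues}
Let $T_0$ be a bounded self-adjoint operator on a Hilbert space, and let $t_0$ be an isolated eigenvalue of finite multiplicity. Let $J_0$ be an isometry from a Euclidean space onto the eigenspace. For $T$ near $T_0$ in norm, let $P$ be the Riesz projection of $T$ for the eigenvalues near $t_0$ (see \cite{Ka}), and put
\[
J(T):=PJ_0,\qquad J^\dagger(T):=(J_0^*PJ_0)^{-1}J_0^*P,\qquad C(T):=J^\dagger(T)\,T\,J(T).
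\]
These operators are analytic in $T$ and satisfy $J^\dagger J=I$, $JJ^\dagger=P$, $TJ=JC$ and $J^\dagger T=CJ^\dagger$. Since $J^\dagger(T_0-t_0)J=(J^\dagger-J_0^*)(T_0-t_0)(J-J_0)$, we have
\begin{equation}\label{first}
C(T)=J_0^*TJ_0+O(\|T-T_0\|^2).
\end{equation}

We mostly apply this to resolvents. The convective term is skew-symmetric, so we can fix $\lambda_0>0$, independent of $u$, such that
\begin{equation}\label{coer}
\lambda_0\|v\|^2+b_u(v,v)\ge\tfrac12\|Av\|^2\quad\text{for every }v\in\cW_0 .
\end{equation}
Thus $R_u:=(\lambda_0-L_u)^{-1}$ has norm at most $2$ in $\cL(\cW_0^*,\cW_0)$. Suppose that $T=R_u$ is near $T_0$ in $\cL(\cH_0)$ and that $t_0=1/\lambda_0$. The identities
\begin{equation}\label{ext}
J=R_uJC^{-1},\qquad J^\dagger=C^{-1}J^\dagger R_u
\end{equation}
show that $J$ maps into $\cW_0$ and that $J^\dagger$ extends to $\cW_0^*$, with bounds independent of $u$. With $M:=\lambda_0-C^{-1}$, they give
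\begin{equation}\label{inter}
J^\dagger J=I,\qquad L_uJ=JM,\qquad J^\dagger L_u=MJ^\dagger .
\end{equation}

Spaces are complexified when eigenvalues are discussed. The letter $c$ denotes constants that may vary from line to line and do not depend on the parameter that is being sent to its limit.

\section{Reduction to a linear problem}\label{RED}

We first replace $X$ by a vector field with only a linear part and a part of degree $d$. The lifting by monomials used here is classical (cf.\ \cite{TdL}).

\begin{lemma}\label{ODE}
Let $d\in\{2,3\}$. There are $n\in\mathbb N$, a matrix $B$, and a homogeneous polynomial map $Q:\R^n\to\R^n$ of degree $d$, such that $F(y):=By+Q(y)$ carries $X$.
\end{lemma}

\begin{proof}
Embed $\sM$ in some $\R^{n_0}$, and let $\pi$ be the nearest point projection onto $\sM$. For large $\beta$, the field $X(\pi x)-\beta(x-\pi x)$ carries $X$, because the second term multiplies the linearized flow on the normal quotient by $e^{-\beta t}$. By approximation, some polynomial field $V$ on $\R^{n_0}$ carries $X$. Let $\sN$ be the corresponding manifold, and let $q\ge2$ bound the degree of $V$.

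Let $\R^n$ have the coordinates $y_\alpha$, where $\alpha\in\mathbb N_0^{n_0}$ and $|\alpha|\le q$, and put $e(x):=(x^\alpha)_\alpha$. The polynomial $V\cdot\nabla x^\alpha$ has degree at most $2q$, so it equals $S_\alpha(e(x))$ for some quadratic form $S_\alpha$. For $|\alpha|\ge2$ choose a splitting $\alpha=\alpha'+\alpha''$ with $\alpha',\alpha''\ne0$. With a new parameter $\beta>0$, define
\begin{align*}
F_0(y)&:=\beta(y_0-y_0^d),\\
F_\alpha(y)&:=y_0^{d-2}S_\alpha(y)&&\text{if }|\alpha|=1,\\
F_\alpha(y)&:=y_0^{d-2}S_\alpha(y)-\beta\big(y_\alpha-y_0^{d-2}y_{\alpha'}y_{\alpha''}\big)&&\text{if }|\alpha|\ge2.
\end{align*}
Then $F$ has the required form, and $F(e(x))=De(x)V(x)$. It remains to see that $e(\sN)$ is normally attracting.

We use the coordinates $x=(y_\alpha)_{|\alpha|=1}$ and $z_\alpha=y_\alpha-x^\alpha$ for $|\alpha|\ne1$. Along an orbit in $e(\sN)$, the variations $(\hat x,\hat z)$ satisfy
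\[
\tfrac d{dt}\hat x=DV(x)\hat x+N_1(x)\hat z,\qquad
\tfrac d{dt}\hat z=\big(N_2(x)-\beta N_3(x)\big)\hat z,
\]
with matrices $N_i$ that do not depend on $\beta$. If the indices are ordered by degree, then $N_3$ is triangular, with diagonal entries $d-1$ and $1$. For a suitably weighted inner product we thus have $N_3(x)\hat z\cdot\hat z\ge\frac12|\hat z|^2$ for all $x\in\sN$. Hence $\hat z$ decays at the rate $\beta/2-c$. Take $\beta$ so large that this exceeds the normal rate $\gamma_2$ of $\sN$. By variation of constants, $\hat x$ then decays at the rate $\gamma_2$ modulo $T\sN$. The tangential rate is unchanged.
\end{proof}

Let $\Y_\ell\subset L^2(\Sp)$ be the space of real spherical harmonics of degree $\ell$, and let $\pr$ be the orthogonal projection onto it. We show next that the map $Y\mapsto\pr(Y^d)$ contains all homogeneous maps of degree $d$ in $n$ variables.

\begin{lemma}\label{RICH}
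Let $n\in\mathbb N$ and $d\in\{2,3\}$. For every sufficiently large even $\ell$ there are $Y_1,\dots,Y_n\in\Y_\ell$ such that the functions
\[
Y_i\quad(1\le i\le n)\qquad\text{and}\qquad
\pr(Y_1^{\alpha_1}\cdots Y_n^{\alpha_n})\quad(|\alpha|=d)
\]
are linearly independent.
\end{lemma}

\begin{proof}
Choose $z^1,\dots,z^q\in\R^n$ such that no nonzero polynomial of degree at most $3$ vanishes at all of them. We will construct $H_1,\dots,H_q\in\Y_\ell$ such that, for $s\in\{2,3,4\}$ and even $\ell\to\infty$,
\begin{equation}\label{diag}
\frac1{\gamma_{s,\ell}}\int_\Sp H_{j_1}\cdots H_{j_s}\ \longrightarrow\
\begin{cases}1&\text{if }j_1=\dots=j_s,\\0&\text{otherwise,}\end{cases}
\end{equation}
with some numbers $\gamma_{s,\ell}>0$. Given this, put $Y_i:=\sum_jz_i^jH_j$. Then
\[
\gamma_{2,\ell}^{-1}\int_\Sp Y_iH_j\to z_i^j,\qquad
\gamma_{d+1,\ell}^{-1}\int_\Sp\pr(Y_1^{\alpha_1}\cdots Y_n^{\alpha_n})H_j\to(z^j)^\alpha .
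\]
The limits, regarded as vectors indexed by $j$, are linearly independent by the choice of the $z^j$. This proves the assertion.

To construct the $H_j$, consider vectors $a=e'+ie''$ with $e',e''\in\R^3$ orthonormal, and put $n_a:=e'\times e''$. Since $a\cdot a=0$, the polynomial $(a\cdot x)^\ell$ is harmonic. We have $n_{\bar a}=-n_a$. For two such vectors,
\begin{equation}\label{ab}
|a\cdot a'|=1-n_a\cdot n_{a'},
\end{equation}
as one sees after multiplying $a$ and $a'$ by unimodular numbers that make their real parts equal.

For each $j$, take a unit vector $e_j$ and three unit vectors $t_{j1},t_{j2},t_{j3}$ that are orthogonal to $e_j$ and sum to zero. Put
\[
a_{jh}:=e_j+it_{jh},\qquad n_{jh}:=e_j\times t_{jh},\qquad
H_j(x):=\sum_{h=1}^3\re\,(a_{jh}\cdot x)^\ell .
\]
By rotating these configurations generically, we arrange that $|n_{jh}\cdot n_{j'h'}|\notin\{\frac12,1\}$ whenever $j\ne j'$.

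In suitable spherical coordinates, each summand of $H_j$ equals $\sin^\ell\vartheta\cos\ell\varphi$. So the integrals of its square and of its fourth power are of exact order $\ell^{-1/2}$ and do not depend on $j,h$. The summand is also bounded by $\exp(-\ell(n_{jh}\cdot x)^2/2)$, and the $n_{jh}$ are pairwise nonparallel. Hence every product that contains two different summands has integral $O(\ell^{-1})$. This proves \eqref{diag} for $s=2$ and $s=4$.

For $s=3$ and even $\ell$ we use the formula
\begin{equation}\label{wick}
\int_\Sp(a\cdot x)^\ell(a'\cdot x)^\ell(a''\cdot x)^\ell
=C_\ell\big[(a\cdot a')(a'\cdot a'')(a''\cdot a)\big]^{\ell/2},\qquad C_\ell>0 .
\end{equation}
To obtain it, recall that the standard Gaussian mean of $e^{w\cdot x}$ is $e^{w\cdot w/2}$, take $w=ta+t'a'+t''a''$, and compare the coefficients of $(tt't'')^\ell$. By \eqref{ab} and the inequality between the geometric and the arithmetic mean, the bracket in \eqref{wick} has modulus at most
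\[
\Big(\frac{9-|n_a+n_{a'}+n_{a''}|^2}{6}\Big)^3 .
\]
This is less than $27/8$ unless the three normals sum to zero, in which case their mutual inner products equal $-\frac12$. Among the $a_{jh}$ and their conjugates, this happens only for the triples $\{a_{j1},a_{j2},a_{j3}\}$ and $\{\bar a_{j1},\bar a_{j2},\bar a_{j3}\}$. For these the bracket equals $27/8$. Expanding the real parts, we obtain \eqref{diag} with $\gamma_{3,\ell}=\frac32C_\ell(27/8)^{\ell/2}$.
\end{proof}

For each $d\in\{2,3\}$ we now fix $n,B,Q$ as in Lemma~\ref{ODE}, and then an even $\ell\ge4$ and $Y_1,\dots,Y_n$ as in Lemma~\ref{RICH}. They depend only on $d$ and on the data \eqref{data}. We write
\[
\Y:=\Y_\ell,\qquad\cP_\delta:=\{p\in\cL(\Y):\ |p|\le\delta\}.
\]
A family $(u_p)_{p\in\cP_\delta}$ in $\cU$ is called smooth if $u_p(x)$ is smooth in $(x,p)$ for $x\in\overline\Omega$ and $p$ in a neighborhood of $\cP_\delta$.

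\begin{proposition}\label{CRIT}
For every $c_*\ne0$ there is $\eta_1>0$, depending only on $c_*$, $d$ and the data \eqref{data}, with the following property. Assume \eqref{hp1}--\eqref{hp2}, and let $\delta,\varsigma>0$. Let $(u_p)_{p\in\cP_\delta}$ be a smooth family in $\cU$, and let
\[
J_p\in\cL(\Y,\cW_0),\qquad J_p^\dagger\in\cL(\cW_0^*,\Y),\qquad M_p\in\cL(\Y)
\]
be continuous in $p$ and satisfy \eqref{inter} with $u=u_p$. Suppose that, for every $p\in\cP_\delta$,
\begin{itemize}
\item[\rm(a)] $|\varsigma^{-1}M_p-p|\le\delta/2$;
\item[\rm(b)] $|J_p^\dagger G_d(J_pY)-c_*\pr(Y^d)|\le\eta_1|Y|^d$ for every $Y\in\Y$;
\item[\rm(c)] the part of $L_{u_p}$ in $\ker J_p^\dagger$ has no eigenvalue on the imaginary axis.
\end{itemize}
Then some $u_p$ realizes the data at $m$. If the eigenvalues in {\rm(c)} all have negative real part, then the realization is attracting.
\end{proposition}

\begin{proof}
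Put $Ey:=\sum_iy_iY_i$ for $y\in\R^n$. By Lemma~\ref{RICH}, there is a linear map $\Pi:\Y\to\R^n$ with
\[
\Pi E=I,\qquad c_*\Pi\pr\big((Ey)^d\big)=Q(y).
\]
Indeed, these conditions prescribe $\Pi$ on linearly independent vectors. We choose $\eta_1$ so small that $By+\tilde Q(y)$ carries $X$ for every homogeneous polynomial map $\tilde Q$ of degree $d$ with $|\tilde Q(y)-Q(y)|\le\eta_1|\Pi||Ey|^d$.

\step{Choice of the parameter}
Let $|\bar M|\le\varsigma\delta/2$. By (a), the map $p\mapsto p-\varsigma^{-1}(M_p-\bar M)$ sends $\cP_\delta$ into itself, so Brouwer's theorem gives $p$ with $M_p=\bar M$. Hence we can fix a small $\beta>0$ and find, for every small $\theta>0$, a parameter $p_\theta$ with
\[
M_{p_\theta}=\theta EB\Pi-\beta(I-E\Pi),\qquad\text{whence}\qquad \Pi M_{p_\theta}=\theta B\Pi .
\]
Along a sequence $\theta\to0$ we have $p_\theta\to\bar p$, and $M_{\bar p}=-\beta(I-E\Pi)$. By (c), the only eigenvalue of $L_{u_{\bar p}}$ on the imaginary axis is $0$. Its spectral projection is $P_c=J_{\bar p}E\Pi J_{\bar p}^\dagger$.

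\step{The reduced equation}
We apply the center manifold theorem with $L=L_{u_{\bar p}}$ and $N(v,p)=(L_{u_p}-L)v+G(v)$. We have $J_{p_\theta}^\dagger\to J_{\bar p}^\dagger$. By the inverse function theorem, we can therefore use $y=\Pi J_{p_\theta}^\dagger v$ as coordinate on the center manifold for $p_\theta$. This gives parametrizations $\Psi_\theta$, defined on a fixed ball around $0\in\R^n$ and bounded in $C^{k+1}$, with
\[
\Pi J_{p_\theta}^\dagger\Psi_\theta(y)=y,\qquad\Psi_\theta(0)=0,\qquad D\Psi_\theta(0)\to J_{\bar p}E .
\]
Applying $\Pi J_{p_\theta}^\dagger$ to \eqref{abs} and using \eqref{inter}, we see that the flow on this manifold is
\[
\dot y=\theta By+\Pi J_{p_\theta}^\dagger G(\Psi_\theta(y)).
\]
Let $h:=\theta^{1/(d-1)}$ and replace $y$ by $hy$. The equation becomes $\dot y=\theta F_\theta(y)$, where
\[
F_\theta(y):=By+h^{-d}\,\Pi J_{p_\theta}^\dagger G(\Psi_\theta(hy)).
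\]
On bounded sets, $h^{-1}\Psi_\theta(h\,\cdot)\to J_{\bar p}E$ and $h^{-d}G(h\,\cdot)\to G_d$ in $C^{k+1}$. Hence
\[
F_\theta(y)\to By+\Pi J_{\bar p}^\dagger G_d(J_{\bar p}Ey)\quad\text{in }C^{k+1}_{loc}(\R^n).
\]
The limit carries $X$, by (b) and the choice of $\eta_1$. So $F_\theta$ carries $X$ for small $\theta$, through an embedding $\jmath$ whose range lies in a bounded set independent of $\theta$. Then $\iota:=\Psi_\theta(h\jmath(\cdot))$ is the required embedding.

\step{Attraction}
Under the last assumption, \eqref{cmattr} holds. Keep $\theta$ fixed, and let $v(0)$ have distance $\eps$ from $\iota(\sM)$. As long as $v$ stays near $\iota(\sM)$, the function $P_cv$ solves the reduced equation up to an error bounded by $c\eps e^{-\gamma t}$. Let $d_i$ be the distance of $P_cv(iT)$ from $P_c\iota(\sM)$. For a sufficiently large fixed $T$, estimate \eqref{attr} and Gronwall's lemma give
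\[
d_{i+1}\le\tfrac12d_i+c\eps e^{-\gamma iT},
\]
and they bound the distance by $c(d_i+\eps e^{-\gamma iT})$ on $[iT,(i+1)T]$. For small $\eps$, induction shows that $v$ stays near $\iota(\sM)$ for all times and approaches it exponentially.
\end{proof}

\section{Velocity fields and eddy diffusivities}\label{VEL}

We first show that perturbations of the form $\iO\Theta\nabla v\cdot\nabla z$ can produce every matrix on $\Y$. We write $r=|x|$ and $\hat x=x/r$.

\begin{lemma}\label{ONTO}
Let $S'$ be an open spherical shell centered at $0$, and let $g=g(r)$ be smooth with $gg'\ne0$ in $S'$. Then there is a linear map $p\mapsto\Theta_p$ from $\cL(\Y)$ into $C_c^\infty(S')^{3\times3}$ such that
\[
\int_{S'}\Theta_p\nabla(gY)\cdot\nabla(gY')=\int_\Sp(pY)\,Y'\quad\text{for all }Y,Y'\in\Y .
\]
\end{lemma}

\begin{proof}
Let $(Z_i)$ be a basis of $\Y$. By duality in finite dimensions, it suffices to show that the matrix fields $\nabla(gZ_i)\otimes\nabla(gZ_j)$ are linearly independent on $S'$. If a combination with coefficients $C_{ij}$ vanishes, then its radial--radial and radial--tangential components give
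\begin{equation}\label{null}
\sum_{i,j}C_{ij}Z_iZ_j=0,\qquad\sum_{i,j}C_{ij}Z_i\nabla_\Sp Z_j=0\quad\text{on }\Sp .
\end{equation}
The complex tensors $\sum C_{ij}Z_i\otimes Z_j$ that satisfy \eqref{null} form a representation of $SO(3)$. Every nonzero representation of $SO(3)$ contains a nonzero vector that is fixed by the rotations about the polar axis. So it suffices to consider tensors of the form
\[
\sum_{j=-\ell}^\ell c_j\,\overline{Y^j}\otimes Y^j,\qquad Y^j=P_{|j|}(\vartheta)e^{ij\varphi},
\]
where the $Y^j$ are the usual complex harmonics of degree $\ell$. For these, \eqref{null} yields
\[
\sum_jc_jP_{|j|}^2=0,\qquad\sum_jj\,c_jP_{|j|}^2=0 .
\]
The function $P_j$ vanishes at $\vartheta=0$ exactly to order $j$, so $P_0^2,\dots,P_\ell^2$ are linearly independent. Thus $c_0=0$, and $c_j+c_{-j}=c_j-c_{-j}=0$ for $j\ge1$.
\end{proof}

Next, we imitate such perturbations by velocities. Consider matrix fields
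\begin{equation}\label{Dp}
D_p=\chi^2\tilde D_p,\qquad\chi\in C_c^\infty(\Omega),
\end{equation}
where $\tilde D_p(x)$ is smooth near $\overline\Omega\times\cP_\delta$ and has positive definite symmetric part. Let $D_p^s$ and $D_p^a$ be the symmetric and the skew-symmetric part of $D_p$. The field $w_p^a$ with components $(w_p^a)_j:=-\sum_i\partial_i(D_p^a)_{ij}$ belongs to $\cU$, and integration by parts gives
\begin{equation}\label{skew}
\iO D_p^a\nabla v\cdot\nabla z=\iO(w_p^a\cdot\nabla v)\,z .
\end{equation}
For the symmetric part we use Tartar's method of oscillating test functions.

\begin{lemma}\label{OSC}
For $0<\eps\le1$ there are smooth families $(w_p^\eps)_{p\in\cP_\delta}$ in $\cU$ with the following property. For every $z\in C^\infty(\Omega)$ there are functions $\zeta=\zeta_p^\eps[z]\in C_c^\infty(\Omega)$ such that
\begin{gather}
\|\zeta\|_{L^2(\Omega)}\le c\,\eps^2,\qquad\|\zeta\|_{H^2(\Omega)}\le c,\label{osc0}\\
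\Big|\iO\Delta v\,\Delta\zeta+\iO(w_p^\eps\cdot\nabla v)\,z\Big|\le c\,\eps\|v\|_{H^2(\Omega)},\label{osc1}\\
\Big|\iO(w_p^\eps\cdot\nabla v)\,\zeta-\iO D_p^s\nabla v\cdot\nabla z\Big|\le c\,\eps\|v\|_{H^2(\Omega)}\label{osc2}
\end{gather}
for every $v\in H^2(\Omega)$. Here $c$ depends on $z$, but not on $\eps$, $p$ or $v$.
\end{lemma}

\begin{proof}
We start from Nash's decomposition \cite{Na}. Every positive definite symmetric matrix is a combination, with positive coefficients, of six matrices $e\otimes e$ that form a basis of the symmetric matrices. Indeed, this is true for one such matrix, and all of them are congruent. The coefficients stay positive nearby. Using a partition of unity by squares on the compact range of the symmetric part of $\tilde D_p(x)$, we obtain a finite sum
\[
D_p^s=\frac12\sum_ja_j^2\,e_j\otimes e_j .
\]
Here the $e_j$ are constant unit vectors, and the $a_j$ are smooth in $(x,p)$ and vanish outside the support of $\chi$. Choose unit vectors $\xi_j\perp e_j$ with $\xi_i\ne\pm\xi_j$ for $i\ne j$, and put $\phi_j:=\xi_j\cdot x/\eps$. Define
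\[
w_p^\eps:=\frac1\eps\curl\sum_ja_j\sin\phi_j\ e_j\times\xi_j,\qquad
\zeta:=\eps^2\sum_ja_j\,(e_j\cdot\nabla z)\cos\phi_j .
\]
Then \eqref{osc0} is clear, and
\[
w_p^\eps=\eps^{-2}\sum_ja_j\cos\phi_j\,e_j+\eps^{-1}\sum_j\sin\phi_j\,\nabla a_j\times(e_j\times\xi_j).
\]
For $\psi\in C_c^\infty(\Omega)$ and $\xi\ne0$, integration by parts gives
\begin{equation}\label{ibp}
\Big|\iO\psi\,e^{i\xi\cdot x/\eps}\,v\Big|\le c\,\eps^s\|v\|_{H^s(\Omega)}\quad\text{for }s=1,2 .
\end{equation}

The expression in \eqref{osc1} equals $\iO v\,(\Delta^2\zeta-w_p^\eps\cdot\nabla z)$. The terms of order $\eps^{-2}$ in the bracket cancel. Each remaining term is of order at most $\eps^{-1}$ and contains a factor $e^{\pm i\phi_j}$. So \eqref{osc1} follows from \eqref{ibp} with $s=2$. Finally,
\[
\zeta\,w_p^\eps=\sum_{i,j}a_ia_j\cos\phi_i\cos\phi_j\,(e_j\cdot\nabla z)\,e_i+O(\eps)
\]
uniformly. The sum equals $D_p^s\nabla z$ plus terms that oscillate with nonzero wave vectors $(\xi_i\pm\xi_j)/\eps$. So \eqref{osc2} follows from \eqref{ibp} with $s=1$, applied to $\nabla v$.
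\end{proof}

For a matrix field $D$ we write
\[
b^D(v,z):=b_0(v,z)+\iO D\nabla v\cdot\nabla z,
\]
where $b_0$ is the form $b_u$ with $u=0$. Let $u_p^\eps:=w_p^\eps+w_p^a$, and note that $b_0(v,\zeta)=\iO\Delta v\,\Delta\zeta+\kappa\iO\zeta\,\Delta v$. By \eqref{skew}--\eqref{osc2},
\begin{equation}\label{homog}
\big|b_{u_p^\eps}(v,z+\zeta_p^\eps[z])-b^{D_p}(v,z)\big|\le c\,\eps\|Av\|
\end{equation}
for all $v\in\cW_0$ and $z\in\cW_0\cap C^\infty(\Omega)$, with $c$ depending on $z$. Such $z$ are dense in $\cW_0$, since they include the nonconstant eigenfunctions of $A$.

\section{Longtime behavior in a general container}\label{GEN}

This section contains the proof of Theorem~\ref{A}. We place the origin at the center of the given ball of radius $r_0$. We first construct a limit problem with an eigenvalue of high multiplicity, and then approximate it in two stages.

\step{A beam problem}
Put $\Lambda_j:=j(j+1)$ and
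\[
\alpha:=4\Lambda_\ell^2-\tfrac{25}4,\qquad\beta:=2\Lambda_\ell-\tfrac32,\qquad
\tau:=2\Lambda_\ell+\tfrac52+\alpha .
\]
These numbers are positive. The first eigenvalue of $y''''-\tau y''$ on $H_0^2(-T,T)$ depends continuously on $T$ and goes from $+\infty$ to $0$ as $T$ goes from $0$ to $+\infty$. We fix $T$, depending only on $\ell$, for which it equals $1$.

This eigenvalue is simple and has a positive eigenfunction $y_*$. To see this, write a general eigenvalue as $a^2b^2$, with $a>0$ and $b=(a^2+\tau)^{1/2}$. There is an odd eigenfunction exactly if
\[
b\sin aT=a\cos aT\,\tanh bT,
\]
which is impossible for $aT\le\pi$. There is an even one, unique up to a factor, exactly if
\[
a\sin aT+b\tanh bT\,\cos aT=0 .
\]
The first root of this equation satisfies $\pi/2<aT<\pi$. Hence $y_*=\cos at+C\cosh bt$ with $C>0$. Then $y_*'''>0$ on $(0,T)$ and $y_*'(0)=y_*'(T)=0$. So $y_*'<0$, and therefore $y_*>0$, on $(0,T)$.

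\step{A degenerate ground state}
Put $r_2:=r_0/2$, $r_1:=e^{-2T}r_2$, and
\[
S:=\{r_1<|x|<r_2\},\qquad\cW_S:=\{v\in\cW_0:\ \nabla v=0\text{ a.e.\ in }\Omega\setminus S\}.
\]
On $\cW_S$ we consider the symmetric bilinear form $q$ determined by
\[
q(v,v):=\int_S\Big(|\Delta v|^2+\frac\alpha{r^2}|\partial_rv|^2
-\frac\beta{r^2}\big(|\nabla v|^2-|\partial_rv|^2\big)\Big).
\]
Functions in $\cW_S$ are constant on each of the two components of $\Omega\setminus\overline S$. The expansion in spherical harmonics diagonalizes $q$. The radial component contributes a positive amount unless it is constant. A component of degree $j\ge1$ can be written as $r^{1/2}y(t)Y(\hat x)$, where $t=\ln(r/\sqrt{r_1r_2})$, $y\in H_0^2(-T,T)$, and $Y$ has unit norm. Its Laplacian is $r^{-3/2}\big(y''+2y'-(\Lambda_j-\frac34)y\big)Y$. So its contribution to $q(v,v)$ is
\begin{align*}
&\int_{-T}^T\Big(\big(y''+2y'-(\Lambda_j-\tfrac34)y\big)^2+\alpha\big(y'+\tfrac12y\big)^2-\beta\Lambda_jy^2\Big)dt\\
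&\quad=\int_{-T}^T\Big(|y''|^2+\big(2\Lambda_j+\tfrac52+\alpha\big)|y'|^2+\big((\Lambda_j-\Lambda_\ell)^2-1\big)y^2\Big)dt .
\end{align*}
For $j\ne\ell$ this is positive definite. For $j=\ell$ it is nonnegative and vanishes exactly on the multiples of $y_*$. Hence
\begin{equation}\label{ker}
q\ge0\ \text{ on }\cW_S,\qquad\ker q=J_0\Y,\qquad J_0Y:=g(r)Y(\hat x).
\end{equation}
Here $g$ is the positive multiple of $r^{1/2}y_*(t)$, extended by zero, for which $J_0:\Y\to\cH_0$ is an isometry.

As $J_0$ maps into $\cW_0$, its adjoint extends to $\cW_0^*$. An integration by parts in $r$ gives $J_0^*G_d(J_0Y)=c_*\pr(Y^d)$, where
\[
c_*=-\frac{f^{(d+1)}(m)}{d!}\int_{r_1}^{r_2}\big(d\,g^{d-1}|g'|^2r^2+\Lambda_\ell\,g^{d+1}\big)\,dr\ne0 .
\]
Let $\eta_1$ be the number that Proposition~\ref{CRIT} associates with $c_*$.

\step{The limit problem}
Let $K$ be the larger of the values of $4\beta e^{4T}$ for $d=2$ and $d=3$. It depends only on the data \eqref{data}. The assumption $\kappa r_0^2>K$ implies $\kappa r_1^2>\beta$. Thus
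\[
D^0:=\kappa I+r^{-2}\big(\alpha\,\hat x\otimes\hat x-\beta(I-\hat x\otimes\hat x)\big)
\]
is positive definite on $\overline S$. We extend it to a smooth, symmetric and positive definite field on $\overline\Omega$. For $v,z\in\cW_S$ we have $b_0(v,z)=\int_S(\Delta v\,\Delta z-\kappa\nabla v\cdot\nabla z)$, and so $b^{D^0}=q$ on $\cW_S$.

Let $\Theta_p$ be given by Lemma~\ref{ONTO} in a subshell of $S$ where $g'\ne0$. Fix $\delta_0>0$ such that $D^0-\Theta_p$ has positive definite symmetric part for $p\in\cP_{\delta_0}$. For such $p$ and $h\in\cH_0$, let $R^S_ph$ be the solution $v\in\cW_S$ of
\begin{equation}\label{limit}
\lambda_0(v,z)+q(v,z)-\int_S\Theta_p\nabla v\cdot\nabla z=(h,z)\quad\text{for every }z\in\cW_S .
\end{equation}
By \eqref{coer}, $R^S_p\in\cL(\cH_0,\cW_0)$ is well defined and Lipschitz continuous in $p$. By \eqref{ker}, $R_0^S$ is a compact self-adjoint operator on $\cH_0$ with spectrum in $[0,1/\lambda_0]$, and its eigenspace for $1/\lambda_0$ is $J_0\Y$. If $h\in J_0\Y$, then $R_p^Sh=h/\lambda_0+O(|p|)$ in $\cW_0$. Testing \eqref{limit} by $z\in J_0\Y$, we find that
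\begin{equation}\label{expand}
J_0^*R_p^SJ_0=\lambda_0^{-1}I+\lambda_0^{-2}p+O(|p|^2).
\end{equation}

\step{First approximation}
Let $\omega\in C^\infty(\overline\Omega)$ vanish on $\overline S$ and be positive elsewhere. Let $\chi_i\in C_c^\infty(\Omega)$ equal $1$ on $\overline S$ and, for large $i$, on any given compact subset of $\Omega$. The fields
\[
D_{i,p}:=\chi_i^2\,(D^0+i\,\omega I-\Theta_p),\qquad i\in\mathbb N,\ p\in\cP_{\delta_0},
\]
have the form \eqref{Dp}. Let $R_{i,p}$ be the solution operator of the form $\lambda_0(\cdot,\cdot)+b^{D_{i,p}}$ on $\cW_0$. We claim that
\begin{equation}\label{conv1}
\sup_{p\in\cP_{\delta_0}}\|R_{i,p}-R_p^S\|_{\cL(\cH_0)}\to0\quad\text{as }i\to\infty .
\end{equation}
Since $\cW_0\subset\cH_0$ is compact, it suffices to show the following along any subsequence: if $p_i\to p$ and $h_i\rightharpoonup h$ in $\cH_0$, then $v_i:=R_{i,p_i}h_i\rightharpoonup R_p^Sh$ in $\cW_0$. Testing by $v_i$ gives
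\[
\|Av_i\|^2+i\iO\chi_i^2\,\omega\,|\nabla v_i|^2\le c .
\]
So every weak limit point $v$ belongs to $\cW_S$. For $z\in\cW_S$, the term $b^{D_{i,p_i}}(v_i,z)$ involves $D_{i,p_i}$ only on $S$, where it equals $D^0-\Theta_{p_i}$. Hence $v$ solves \eqref{limit}, which proves \eqref{conv1}.

Convergence of resolvents does not exclude unstable eigenvalues with large imaginary part, so we bound these separately. Suppose that
\begin{equation}\label{eig}
\lambda(v,z)+b^{D_{i,p}}(v,z)=0\ \text{ for every }z\in\cW_0,\qquad\|v\|=1,\qquad\re\lambda\ge0,
\end{equation}
and take $z=\bar v$. The real part and \eqref{coer} give
\begin{equation}\label{eigb}
\re\lambda+\tfrac12\|Av\|^2\le\lambda_0 .
\end{equation}
The imaginary part involves only the skew-symmetric part of $D_{i,p}$, which does not depend on $i$. Hence $|\lambda|<C_0$, with a constant $C_0$ independent of $i$ and $p$.

\step{Second approximation}
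Fix $i$, and let $u_p^\eps$ be the velocities of Section~\ref{VEL} for the family $D_{i,p}$. We claim that
\begin{equation}\label{conv2}
\sup_{p\in\cP_{\delta_0}}\|R_{u_p^\eps}-R_{i,p}\|_{\cL(\cH_0)}\to0\quad\text{as }\eps\to0,
\end{equation}
and that, for small $\eps$ and all $p\in\cP_{\delta_0}$,
\begin{equation}\label{bound}
\text{every eigenvalue $\lambda$ of $L_{u_p^\eps}$ with $\re\lambda\ge0$ satisfies $|\lambda|<C_0$.}
\end{equation}

Let $\eps\to0$, $p_\eps\to p$ and $h_\eps\rightharpoonup h$, and write $u^\eps:=u^\eps_{p_\eps}$. Then $v_\eps:=R_{u^\eps}h_\eps$ is bounded in $\cW_0$. Its equation also holds for constant test functions, so we may test by $z+\zeta^\eps_{p_\eps}[z]$. By \eqref{osc0} and \eqref{homog}, every weak limit point of $v_\eps$ equals $R_{i,p}h$. This proves \eqref{conv2}.

Suppose that \eqref{bound} fails along a sequence, with eigenvalues $\lambda_\eps$ and normalized eigenfunctions $v_\eps$. These satisfy \eqref{eigb}. So we may assume that $v_\eps\to v$ weakly in $\cW_0$ and strongly in $\cH_0$, with $\|v\|=1$. By \eqref{homog},
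\[
\lambda_\eps\big(v_\eps,z+\zeta^\eps_{p_\eps}[z]\big)\to-b^{D_{i,p}}(v,z)\quad\text{for every }z\in\cW_0\cap C^\infty(\Omega).
\]
Choosing $z$ with $(v,z)\ne0$, we see that $\lambda_\eps$ converges. Its limit satisfies \eqref{eig} and $|\lambda|\ge C_0$, which is impossible.

\step{Conclusion}
Let $0<\delta\le\delta_0$. Choosing first $i$ and then $\eps$, we obtain a smooth family $(u_p)$ in $\cU$ that satisfies \eqref{bound} and
\[
\|R_{u_p}-R_p^S\|_{\cL(\cH_0)}\le\delta^2,\qquad\text{whence}\qquad
\|R_{u_p}-R_0^S\|_{\cL(\cH_0)}\le c\,\delta\quad\text{for }p\in\cP_\delta .
\]
For small $\delta$ we define $J_p$, $J_p^\dagger$ and $M_p$ as at the end of Section~\ref{STAT}, with $T_0=R_0^S$ and $T=R_{u_p}$. By \eqref{ext} they are continuous in $p$ in the required norms, and they satisfy \eqref{inter}. We verify the assumptions of Proposition~\ref{CRIT}, with $\varsigma=1$, for small $\delta$.

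By \eqref{first} and \eqref{expand}, we have $M_p=p+O(\delta^2)$. This gives (a).

As $\delta\to0$, the function $J_pY$ tends to $J_0Y$ in $\cH_0$ and stays bounded in $\cW_0$, uniformly in $p\in\cP_\delta$. So it converges in $C^0(\overline\Omega)$, and $G_d(J_pY)\to G_d(J_0Y)$ in $\cW_0^*$. The operators $J_p^\dagger$ are bounded on $\cW_0^*$ and converge to $J_0^*$ on the dense subspace $\cH_0$. Therefore $J_p^\dagger G_d(J_pY)\to c_*\pr(Y^d)$ for every $Y$. Since these are polynomial maps of degree $d$ on $\Y$, this gives (b).

Finally, let $\lambda$ be an eigenvalue of $L_{u_p}$ on $\ker J_p^\dagger$ with $\re\lambda\ge0$. By \eqref{bound}, the operator $R_{u_p}(I-J_pJ_p^\dagger)$ has an eigenvalue in the closed set
\[
\Sigma:=\{(\lambda_0-\lambda')^{-1}:\ \re\lambda'\ge0,\ |\lambda'|\le C_0,\ \lambda'\ne\lambda_0\}.
\]
This operator is within $c\,\delta$ of $R_0^S(I-J_0J_0^*)$, whose spectrum is a compact subset of $[0,1/\lambda_0)$ and so does not meet $\Sigma$. For small $\delta$, this contradicts the upper semicontinuity of the spectrum. Hence all eigenvalues in (c) have negative real part, and Theorem~\ref{A} follows from Proposition~\ref{CRIT}. \qed

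\section{The case of weak stirring}\label{WEAK}

Here we prove Theorem~\ref{B}. The symmetry of the ball supplies the multiple eigenvalue, and the mean value moves it to the origin. We take $d=2$ and $K':=\ell(2\ell+3)$, and we center $\Omega$ at $0$.

\step{The critical mean value}
Let $\lambda>0$ be the least eigenvalue of $A$ among the functions $g(r)Y(\hat x)$ with $Y\in\Y$. It is the minimum of the quotient
\[
\frac{\int_0^{r_0}\big(|g'|^2r^2+\Lambda_\ell\,g^2\big)dr+\sigma\Lambda_\ell\,g(r_0)^2}
{\int_0^{r_0}g^2r^2\,dr+\sigma r_0^2\,g(r_0)^2}.
\]
The choice $g=r^\ell$ shows that $\lambda\le K'/r_0^2<|f''(0)|$. For both potentials, $f''(0)<0$, $f'''>0$ on $(0,1)$, and $f''>0$ near $1$. Hence there is $m_*\in(0,1)$ with $-f''(m_*)=\lambda$. For small $s$ we define $m_s$ near $m_*$ by
\[
-f''(m_s)=\lambda+s^2 .
\]
We fix one value of $\lambda_0$ for which \eqref{coer} holds at all these mean values.

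The minimizer $g$ can be taken nonnegative. It is then a positive multiple of the spherical Bessel function $j_\ell(\sqrt\lambda\,r)$. We normalize it so that $J_0Y:=gY$ is an isometry. At $m=m_*$ we have $J_0^*G_2(J_0Y)=c_*\pr(Y^2)$, where
\[
c_*=-\frac\lambda2f'''(m_*)\Big(\int_0^{r_0}g^3r^2\,dr+\sigma r_0^2\,g(r_0)^3\Big)\ne0 .
\]

\step{The effective matrix}
Let $\cE:=\ker(A-\lambda)$. It is the orthogonal sum of $J_0\Y$ and possibly of further spaces $j_{\ell'}(\sqrt\lambda\,r)\Y_{\ell'}$. These have $\ell'<\ell$, because the above minimum increases strictly with the degree. For a unit vector $\phi$ of degree $\ell'$, the spherical mean of $|\nabla\phi|^2$ near the origin is of exact order $r^{2\ell'-2}$ if $\ell'\ge1$, and of exact order $r^2$ if $\ell'=0$. Since $\ell\ge4$, we can choose a radial $\chi\in C_c^\infty(\Omega)$, with small support and equal to a positive constant near $0$, such that
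\[
\iO\chi^2|\nabla\phi|^2=\lambda\ \text{ in degree }\ell,\qquad
\iO\chi^2|\nabla\phi|^2>\lambda\ \text{ in the other degrees},
\]
for unit vectors $\phi\in\cE$.

Let $\Theta_p$ be given by Lemma~\ref{ONTO} in a small shell on which $\chi$ equals this constant and $gg'\ne0$. For small $\delta$ and $p\in\cP_\delta$, the fields $D_p:=\chi^2I-\Theta_p$ have the form \eqref{Dp}. Define $T_p\in\cL(\cE)$ by
\[
(T_p\phi,\psi):=\lambda(\phi,\psi)-\iO D_p\nabla\phi\cdot\nabla\psi .
\]
By rotation invariance, $T_0$ acts as a scalar on each degree. Hence
\begin{equation}\label{Tp}
T_0\text{ is symmetric},\qquad\ker T_0=J_0\Y,\qquad J_0^*T_pJ_0=p .
\end{equation}

\step{The velocities}
Let $w_p^\eps$ and $w_p^a$ be the fields of Section~\ref{VEL} for $D_p$, and let $L^0:=-A^2+\lambda A$. For $\phi\in\cE$, write $\zeta_\phi:=\zeta_p^\eps[\phi]$. By \eqref{osc0} and \eqref{osc1},
\begin{equation}\label{corr}
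-w_p^\eps\cdot\nabla\phi=L^0\zeta_\phi+O(\eps)\quad\text{in }\cW_0^* .
\end{equation}
In particular, $\iO(w_p^\eps\cdot\nabla\phi)\psi=O(\eps)$ for $\phi,\psi\in\cE$. The linear map that sends $w\in\cU$ to the form $\iO(w\cdot\nabla\phi)\psi$ on $\cE$ has finite-dimensional range, and so has a linear right inverse on that range. Using it, we subtract from $w_p^\eps$ a field of size $O(\eps)$ in $C^0(\overline\Omega)^3$ and obtain a smooth family $(w_p)$ in $\cU$ with
\begin{equation}\label{orth}
\iO(w_p\cdot\nabla\phi)\,\psi=0\quad\text{for all }\phi,\psi\in\cE .
\end{equation}
The estimates \eqref{osc2} and \eqref{corr} remain true for $w_p$. We set
\begin{equation}\label{us}
u_{s,p}:=s\,w_p+s^2w_p^a .
\end{equation}
At the mean value $m_s$, the corresponding linear operator is
\[
L_{u_{s,p}}=L^0+sL^1+s^2L^2,\qquad L^1:=-w_p\cdot\nabla,\qquad L^2:=A-w_p^a\cdot\nabla .
\]

\step{Second-order expansion}
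Keep $\eps$ fixed. We apply the construction at the end of Section~\ref{STAT} to $(\lambda_0-L^0)^{-1}$ and its eigenspace $\cE$. For small $s$, it gives operators $\hat J\in\cL(\cE,\cW_0)$, $\hat J^\dagger\in\cL(\cW_0^*,\cE)$ and $\hat M\in\cL(\cE)$ that satisfy \eqref{inter} and are smooth in $(s,p)$. Write
\[
\hat J\phi=\phi+s\hat J_1\phi+s^2\hat J_2\phi+O(s^3),\qquad
\hat M=s\hat M_1+s^2\hat M_2+O(s^3).
\]
Comparing powers of $s$ in $L_{u_{s,p}}\hat J=\hat J\hat M$, we find
\begin{align*}
L^0\hat J_1\phi+L^1\phi&=\hat M_1\phi,\\
L^0\hat J_2\phi+L^1\hat J_1\phi+L^2\phi&=\hat M_2\phi+\hat J_1\hat M_1\phi .
\end{align*}
The first equation and \eqref{orth} give $\hat M_1=0$. Then \eqref{corr} shows that $\hat J_1\phi=-\zeta_\phi+O(\eps)$ in $\cW$, modulo $\cE$ and the constants.

Let $\psi\in\cE$. The functional $L^1\psi$ annihilates $\cE$ and the constants. By \eqref{osc0} and \eqref{corr}, it is bounded in $\cW_0^*$ uniformly in $\eps$. We test the second equation by $\psi$ and use the skew-symmetry of $L^1$, then \eqref{skew} and \eqref{osc2}. This yields
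\begin{align*}
(\hat M_2\phi,\psi)&=\langle L^2\phi,\psi\rangle-\langle L^1\psi,\hat J_1\phi\rangle\\
&=\lambda(\phi,\psi)-\iO D_p^a\nabla\phi\cdot\nabla\psi-\iO(w_p\cdot\nabla\psi)\,\zeta_\phi+O(\eps)\\
&=(T_p\phi,\psi)+O(\eps).
\end{align*}
Therefore, uniformly in $p\in\cP_\delta$,
\begin{equation}\label{Mhat}
|s^{-2}\hat M-T_p|\le c\,\eps+c_\eps\,s,
\end{equation}
where only the second constant depends on $\eps$.

\step{Conclusion}
Given a small $\delta$, we fix $\eps$ so that the right-hand side of \eqref{Mhat} is at most $\delta^2$ for all small $s>0$. We apply the construction of Section~\ref{STAT} once more, now on $\cE$, to $T:=s^{-2}\hat M$ and the eigenvalue $0$ of $T_0$. We put
\[
J_p:=\hat J\,J(T),\qquad J_p^\dagger:=J^\dagger(T)\,\hat J^\dagger,\qquad M_p:=s^2C(T).
\]
These operators are continuous in $p$ and satisfy \eqref{inter}. We check the assumptions of Proposition~\ref{CRIT} at $m_s$, with $\varsigma=s^2$, choosing first $\delta$ and then $s$ small.

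By \eqref{first}, \eqref{Tp} and \eqref{Mhat}, we have $s^{-2}M_p=p+O(\delta^2)$, which gives (a). Next, $J_p-J_0$ and $J_p^\dagger-J_0^*$ are bounded by $c\,\delta+c_\eps s$ in $\cL(\Y,\cW_0)$ and $\cL(\cW_0^*,\Y)$, respectively. Since $m_s\to m_*$, this gives (b).

The eigenvalues in (c) are of two kinds. Those of the first kind are eigenvalues of $\hat M=s^2T$. After division by $s^2$, they are close to the nonzero real eigenvalues of $T_0$, so they are not imaginary. Those of the second kind belong to $\ker\hat J^\dagger$. The imaginary eigenvalues of $L_{u_{s,p}}$ stay bounded as $s\to0$, because the velocities \eqref{us} stay bounded. Moreover, the resolvents at $\lambda_0$ converge in norm, and the spectrum of $L^0$ on the complement of $\cE$ is real and does not contain $0$. As in Section~\ref{GEN}, upper semicontinuity of the spectrum excludes imaginary eigenvalues of the second kind for small $s$. This proves (c).

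Hence, for every sufficiently small $s>0$, there is $p(s)\in\cP_\delta$ such that $u_{s,p(s)}$ realizes the data at $m_s$. Since $\delta$ and $\eps$ are fixed, \eqref{us} gives $\|u_{s,p(s)}\|_{C^j}\le c_j\,s$ for every $j$. Letting $s\to0$ along a sequence proves Theorem~\ref{B}. \qed

\end{document}
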